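# Topology of Random ReLU Networks in High Dimension: Exponentially Many Components and Holes at Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to the constant in the exponent, the typical low-degree Betti numbers of the decision region of a Gaussian ReLU network whose width is a large multiple $\alpha$ of its input dimension $d$. For every fixed depth and degree $k$, the $k$-th Betti number is $\exp(\Theta(d\log\alpha))$ with probability $1-e^{-\Omega(d)}$. In particular, the region has exponentially many connected components. The proof has three parts. First, a second-order descent finds exponentially many approximate critical points at level zero (Theorem 2). Second, high frequencies create deep cycles at some of these points (Theorem 3). Third, a min-max comparison transfers the cycles to finite width (Theorem 4). The cycles survive every change of the weight matrices by a small constant fraction of their operator norms. For one hidden layer, exponential complexity first appears at width $\Theta(d)$, whereas a sufficiently leaky activation gives trivial topology at every width.

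## I. Research Background

A binary classifier $f$ is described by its decision region $\{f<0\}$. The Betti numbers $\beta_k$ of this set count its components and holes, and they are a standard measure of expressivity [1].

### A. Possible and Typical Topology

ReLU networks can be constructed to have very large Betti numbers [2]. Observed networks look much simpler. Experiments on image classifiers suggest connected decision regions [3], and exact computations on small random networks find few bounded components [4]. To our knowledge, no theorem says which picture describes a typical wide network with high-dimensional inputs.

### B. Technical Challenges

1. **Expectations are insufficient.** An exponentially large mean can be carried by exponentially rare networks.
2. **The linear part competes with the rest.** With one hidden layer, half of the gradient variance comes from a linear function. A stronger linear part removes all topology (Proposition 2), so the argument must be quantitative.
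3. **The width is only linear.** Given its hidden layers, the network is a Gaussian field of rank $O(d)$. The quadratic part of its infinite-width limit already has rank of order $d^2$.

### C. Related Work

The proof adapts the following techniques.

- **Hessian descent:** Subag [5] introduced paths with orthogonal increments for spherical spin glasses. Montanari and Subag [6] used them to minimize the squared residual of independent random equations, with the same type of spectral-edge equation as in Section VI.
- **Barrier method:** Nazarov and Sodin [7] created nodal components by shifting a Gaussian field.
- **Gaussian comparison:** Chatterjee [8] proved a quantitative comparison for maxima, and Peccati and Turchi [9] extended it to min-max statistics.
- **Network kernels:** The limiting covariance and its pointwise concentration are due to [10], [11].

## II. Literature Review

### A. Worst-Case Topology

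Ergen and Grillo [2] bound the Betti numbers that an architecture can attain. Grigsby, Lindsey and Masden [12] develop Morse-theoretic complexity measures for ReLU networks. Nguyen, Mukkamala and Hein [13] prove connectivity for full-rank pyramidal leaky ReLU networks of width at most $d$.

### B. Random Networks

Masden [4] computed exact Betti numbers at initialization for $d\le4$. A bounded boundary component appeared in 8.1% of shallow networks for $d=2$ and in 0.05% for $d=4$. The computation is exponential in $d$. Vrabel et al. [14] conjecture that inputs with similar outputs are typically connected in high dimension, even before training. Our theorem rules out connectivity of the whole region, but does not decide that statement about typical pairs.

Existing average-case theorems treat activation regions [15], the measure of the kink set [16], and critical points of infinite-width networks [17]. The last work needs more smoothness than ReLU provides. For smooth spin glasses, Auffinger and Ben Arous [18] compute mean critical point counts and mean Euler characteristics.

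### C. Comparative Analysis

| Work | Dimension | Model | Conclusion |
|---|---|---|---|
| [2] | Fixed | Chosen ReLU weights | Worst-case Betti numbers |
| [4] | $d\le4$ | Random ReLU | Experiments |
| [17] | Fixed | Smooth, infinite width | Mean critical point counts |
| [18] | $d\to\infty$ | Smooth Gaussian field | Mean Euler characteristic |
| This paper | $d\to\infty$ | Random ReLU, finite width | Betti numbers with high probability |

## III. Research Motivation and Problem Formulation

### A. Typical Topology

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma(s)=\max(s,0)$. The network with $L$ hidden layers of width $n$ is

$$\Phi_0(x)=x,\qquad \Phi_l(x)=\sqrt{2/n}\;\sigma(G_l\Phi_{l-1}(x)),\qquad f(x)=a\cdot\Phi_L(x),$$

where all entries of $G_1,\dots,G_L,a$ are independent standard Gaussians. Up to a positive factor, this is He initialization with zero biases. Its decision region is a cone, so we study $D(f)=\{x\in\mathbb S:f(x)<0\}$. Homology has rational coefficients.

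**Problem 1 (Typical Betti Numbers).** Determine the typical size of $\beta_k(D(f))$ as $d\to\infty$ with $n$ proportional to $d$. In particular, is $D(f)$ connected?

### B. Persistent Topology

**Problem 2 (Stability).** Determine whether the components and holes survive perturbations of the output and of the weights.

### C. Unified Statement

**Theorem 1 (Exponential Topology at Linear Width).** Fix $L\ge1$ and $k\ge0$. There are $c>0$ and $\alpha_0$ with the following property. For every $\alpha\ge\alpha_0$ there are $\delta,c'>0$ such that, for all large $d$ and all $n\ge\alpha d$:

1. With probability at least $1-e^{-c'd}$, every continuous $\tilde f$ with $\sup_{\mathbb S}|\tilde f-f|\le\delta\sqrt d$ satisfies
$$\beta_k(D(\tilde f))\ge\alpha^{cd}.$$
2. For all weights, $\sum_j\beta_j(D(f))\le(2en/d)^{Ld}$.

Hence $\log\beta_k(D(f))=\Theta(d\log\alpha)$ with high probability when $n=\lceil\alpha d\rceil$.

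*Proof.* Part 1 is Theorem 4 and part 2 is Proposition 1. ∎

The output at a typical input has order one, so the allowed perturbation is much larger than a typical output.

Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $L$ and $k$. We write $\Pi_E$ for orthogonal projection onto $E$. We use Dudley's entropy bound, the Sudakov–Fernique and Bernstein inequalities [19], and two facts about a standard Gaussian sequence $T$.

- **Concentration.** If $\Psi$ is $K$-Lipschitz, then $\mathbb P(|\Psi(T)-\mathbb E\Psi(T)|>s)\le2e^{-s^2/2K^2}$. For a functional of a Gaussian field that is 1-Lipschitz in the supremum norm, one may take $K^2$ to be the largest variance.
- **Shift.** If $\mathcal K=-\mathcal K$, then $\mathbb P(T\in\mathcal K+\theta)\ge e^{-|\theta|^2/2}\,\mathbb P(T\in\mathcal K)$. This follows from the Cameron–Martin formula and $\cosh\ge1$.

## IV. Innovations and Contributions

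### A. Geometry of the Limiting Kernel

Let

$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \xi(t)=\kappa^{\circ L}(t)=\sum_{p\ge0}c_pt^p .$$

Then $\kappa'(t)=1-\pi^{-1}\arccos t$ and $\kappa''(t)=\pi^{-1}(1-t^2)^{-1/2}$. All $c_p$ are nonnegative, and $\xi(1)=\xi'(1)=1$.

**Lemma 1 (Kernel Comparison).** On $[0,1)$,

$$2\xi'(0)\,\kappa''\le\xi''\le L\kappa'',\qquad \frac{\xi'''(t)}{\xi''(t)}\ge\frac t{1-t^2},\qquad \xi'''(t)\le C(1-t)^{-3/2}.\tag{1}$$

For $Q\ge2$,

$$\sum_{p\le Q}p^2c_p\le CQ^{1/2},\qquad\sum_{p>Q}pc_p\le CQ^{-1/2},\qquad c_p\ge cp^{-5/2}\ \text{ for even }p\ge2.\tag{2}$$

*Proof.* Put $q=(\kappa''\circ\kappa)\,\kappa'/\kappa''$, so that

$$q(t)^2=\frac{\kappa'(t)^2(1-t^2)}{1-\kappa(t)^2}.$$

The numerator and denominator vanish at $t=1$. The ratio of their derivatives is $1-2\sqrt{1-t^2}/(\pi\kappa(t))$, which increases to 1. By the monotone form of l'Hôpital's rule, $q$ increases to 1.

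Write $s_j=\kappa^{\circ j}(t)$. Differentiating $\xi'=\prod_{j=0}^{L-1}\kappa'(s_j)$ gives

$$\frac{\xi''(t)}{\kappa''(t)}=\sum_{l=0}^{L-1}\ \prod_{j<l}q(s_j)\prod_{j\ne l}\kappa'(s_j).$$

Each summand is nondecreasing and at most 1. At $t=0$, the summand $l=0$ equals $2\xi'(0)$. This proves the first claim of (1). Since $\xi''/\kappa''$ is nondecreasing, $\xi'''/\xi''\ge\kappa'''/\kappa''=t/(1-t^2)$. Since $\xi'''$ is nondecreasing, $\frac{1-t}2\xi'''(t)\le\xi''(\frac{1+t}2)$, which gives the third claim.

Evaluating $\xi''$ at $1-1/Q$ gives the first bound of (2), and dyadic summation gives the second. The even coefficients of $\kappa$ have order $p^{-5/2}$, by the binomial series for $\kappa''$. Since $\kappa'(0)=1/2$, each further composition with $\kappa$ retains at least half of every coefficient. ∎

### B. Approximate Critical Points at Level Zero

**Definition 1 (Frequency Split).** Let $T_p$ be independent order-$p$ tensors with independent standard Gaussian entries. For a large integer $P$, set

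$$h(x)=\sum_{p\le P}\sqrt{c_p}\,\langle T_p,x^{\otimes p}\rangle,\qquad h^\sharp(x)=\sum_{p>P}\sqrt{c_p}\,\langle T_p,x^{\otimes p}\rangle,\qquad F=h+h^\sharp .$$

The field $F$ on $\mathbb S$ has covariance $\xi(x\cdot y)$. The polynomial $h$ on $\mathbb R^d$ has covariance $\zeta(x\cdot y)$, where $\zeta(t)=\sum_{p\le P}c_pt^p$. We also set

$$\rho=P^{-1/2},\qquad\ell=\log P,\qquad r=\rho/\sqrt\ell .$$

Every $o(1)$ refers to $d\to\infty$ with $P$ fixed.

We will move from near the origin to $\mathbb S$ while keeping $|\nabla h(m)|^2/d$ below a budget $v(|m|^2)$. The available rate of decrease is governed by the continuous function

$$\Lambda(b)=\inf_{s>0}\Big[\frac1{s(1+s)}+b^2s\Big]\ \ge\ \max\Big\{0,\ 3\Big(\frac{b^2}2\Big)^{2/3}-\frac{b^2}2\Big\}.\tag{3}$$

The inequality follows from $s(1+s)\le(s+\frac12)^2$ and the AM–GM inequality.

**Lemma 2 (Residual Budget).** There are $t_0,\varepsilon_0\in(0,1)$ and $b_0$, depending only on $L$, with the following property. For all large $P$ there is a continuous, piecewise $C^1$ function $v:[t_0,1]\to(0,\infty)$ such that

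$$v(t_0)>\zeta'(t_0),\qquad v(1)\le C\rho,\qquad b:=\frac{\sqrt{v\zeta'''}}{\zeta''}\le b_0,\qquad v'\ge(\varepsilon_0-\Lambda(b))\,\zeta''.\tag{4}$$

*Proof.* Put $\lambda=0.95$ and

$$Y(t)=\lambda\int_t^1\Big(\frac{\xi'''}{2\xi''}\Big)^{2/3}(\xi'')^{1/6},\qquad v_*=Y^3\sqrt{\xi''},\qquad b_*=\frac{\sqrt{v_*\xi'''}}{\xi''}.$$

Let $w=2\xi'(0)/\pi$. By (1), $\xi''(0)\ge w$ and

$$Y(0)\ge\lambda2^{-2/3}w^{1/6}\int_0^1t^{2/3}(1-t^2)^{-3/4}\,dt\ge\lambda2^{1/3}w^{1/6},$$

because $\int_0^1t(1-t^2)^{-3/4}dt=2$. Therefore

$$v_*(0)\ge\frac{4\lambda^3}{\pi}\,\xi'(0)>\xi'(0).$$

This is the step at which the nonlinear part overcomes the linear part. Fix $t_0>0$ with $v_*(t_0)>\xi'(t_0)\ge\zeta'(t_0)$.

On $[t_0,1)$, (1) gives $\xi''\asymp(1-t)^{-1/2}$ and $\xi'''\asymp(1-t)^{-3/2}$. Hence $Y\asymp(1-t)^{1/4}$, $v_*\asymp(1-t)^{1/2}$ and $b_*\asymp1$. Differentiation and (3) give

$$\frac{v_*'}{\xi''}=-3\lambda\Big(\frac{b_*^2}2\Big)^{2/3}+\frac{b_*^2}2\ \ge\ 2\varepsilon_0-\Lambda(b_*)$$

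for some $\varepsilon_0\in(0,1)$. The left side is also bounded.

For $t_0\le t\le1-R/P$ and $j=2,3$, comparison of the power series at $t$ and $(1+t)/2$ yields

$$0\le\xi^{(j)}(t)-\zeta^{(j)}(t)\le\Big(\frac{2t}{1+t}\Big)^{P-j}\xi^{(j)}\Big(\frac{1+t}2\Big)\le Ce^{-R/4}\xi^{(j)}(t).$$

For a sufficiently large constant $R$, the choice $v=v_*$ therefore satisfies the last two conditions of (4) on this interval.

On $[1-R/P,1]$, continue by $v'=\zeta''$. The differential inequality holds since $\Lambda\ge0$. By (1) and (2), on this interval $v\le CP^{-1/2}$, $\zeta''\ge cP^{1/2}$ and $\zeta'''\le CP^{3/2}$. Thus $b$ is bounded independently of $P$. ∎

**Theorem 2 (Approximate Critical Points with Prescribed Coordinates).** There is $\gamma\in(0,1/2)$, depending only on $L$, such that the following holds for all large $P$. Let $E$ be a fixed subspace of dimension at most $\gamma d$, and fix $m_0\in E$ with $|m_0|^2=t_0$. With probability $1-o(1)$, uniformly in $E$ and $m_0$, there is $x\in\mathbb S$ with

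$$\Pi_Ex=m_0,\qquad|h(x)|\le\rho^2\sqrt d,\qquad|\nabla h(x)|\le C\sqrt{\rho d}.$$

The proof is the descent procedure of Section VI. It matters that $\gamma$ does not depend on $P$: varying $m_0$ then produces $P^{cd}$ well-separated points.

### C. Creation of Deep Cycles

**Definition 2 (Frames and Scores).** A frame is an orthonormal tuple $\omega=(x,e_0,\dots,e_k)$. Let $U=\operatorname{span}(e_0,\dots,e_k)$. The cap of $\omega$ consists of the points $y=\exp_x(r\eta)$, where $\eta\perp x$ and $|\eta|\le2$. In these coordinates, put

$$K^-=\{\eta\in U,\ |\eta|=1\},\qquad K^+=\{|\eta|=2\}\cup\{\eta\perp U,\ |\eta|\le2\}.$$

The score of a continuous function $g$ is

$$\Gamma_g(\omega)=\max\Big\{\max_{K^-}g,\ \max_{K^+}(-g)\Big\}.$$

For a set $\Omega$ of frames, write $\Gamma_g(\Omega)=\inf_{\omega\in\Omega}\Gamma_g(\omega)$.

**Lemma 3 (Scores Certify Homology).** If $N$ frames with disjoint caps have negative score, then $\beta_k(D(g))\ge N$.

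*Proof.* The function $g$ is positive on the boundary of each cap, so the part of $D(g)$ inside the cap is a union of components. This part contains the $k$-sphere $K^-$ and avoids $\{\eta\perp U\}$. The map $\eta\mapsto\Pi_U\eta/|\Pi_U\eta|$ retracts it onto $K^-$. Each cap therefore contributes at least one to $\beta_k$. ∎

**Lemma 4 (Dimension-Free Barrier).** For large $P$ and every frame, there is a function $\psi$ with $\psi\le-1$ on $K^-$ and $\psi\ge1$ on $K^+$. Adding $\psi$ to $h^\sharp$ amounts to shifting $(T_p)_{p>P}$ by a vector of squared norm at most $Cr^{-3}$.

*Proof.* For $j\in\{0,1,2\}$ and $i\in\{1,2\}$, let $\psi_{j,i}(y)$ be the average of

$$r^{-2j}|\Pi_Uy|^{2j}(x\cdot y)^{p-2j}$$

over even $p\in[ir^{-2},2ir^{-2}]$. All these degrees exceed $P$. The symmetric tensor representing a monomial $y^\nu$ of degree $p$ has squared Frobenius norm $\nu!/p!$, so each displayed polynomial is represented by a tensor of norm at most $C$. There are $\asymp r^{-2}$ terms, each with weight $\asymp r^2$, and $c_p\ge cr^5$ by (2). The squared norm of the shift is thus at most $Cr^{-2}r^4r^{-5}=Cr^{-3}$.

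As $r\to0$, $\psi_{j,i}$ converges to $|\Pi_U\eta|^{2j}g_i(|\eta|)$, uniformly in $|\eta|\le2$ and in $d$. Here $g_i(s)$ is the average of $e^{-us^2/2}$ over $u\in[i,2i]$. The ratio $g_2/g_1$ is strictly decreasing. Choose $\mu$ so that $g_1-\mu g_2$ is negative at 1 and positive at 2. For a large constant $M$, the function

$$M(|\Pi_U\eta|^2-1)^2g_1(|\eta|)+g_1(|\eta|)-\mu g_2(|\eta|)$$

is at most $-c$ on $K^-$ and at least $c$ on $K^+$. A constant multiple of the corresponding combination of the $\psi_{j,i}$ is the required $\psi$. ∎

**Lemma 5 (Score Comparison).** Let $\Omega$ be a nonempty set of frames. Let $g,g'$ be continuous centered Gaussian fields on a closed subset of $\mathbb S$ containing their caps. Suppose both have variances at most $C$ and increment variances at most $C|x-y|^2$. If their covariances differ by at most $\rho^4$, then

$$|\mathbb E\Gamma_g(\Omega)-\mathbb E\Gamma_{g'}(\Omega)|\le C\rho^2\sqrt{\ell d}.$$

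The proof is in the Appendix.

Fix orthogonal subspaces $E_1,E_2$, each of dimension $\lfloor\gamma d/2\rfloor$. Let $\mathcal Z_i$ be a maximal $\sqrt\rho$-separated subset of $\{z\in E_i:|z|^2=t_0/2\}$. For large $P$ and $d$, a volume comparison gives $|\mathcal Z_i|\ge e^{c\ell d}$. For $z\in\mathcal Z_1$, let $\Omega_z$ be the set of frames with $\Pi_{E_1}x=z$.

**Theorem 3 (Deep Cycles at Infinite Width).** There is a constant $C_*$ such that, with $\delta=C_*\rho^{3/2}\ell^{-1/2}$, for all large $P$ and uniformly in $z\in\mathcal Z_1$,

$$\mathbb E\Gamma_F(\Omega_z)\le-4\delta\sqrt d+O(1)\qquad(d\to\infty).$$

*Proof.* Each quantity $\Gamma_g(\Omega)$ below is within $O(1)$ of its mean in probability, by concentration. For large $P$, the error in Lemma 5 is at most $\delta\sqrt d/2$.

*Step 1: Many caps on which $h$ is small.* Apply Theorem 2 with $E=E_1\oplus E_2$ and $m_0=z+z'$, for $z'\in\mathcal Z_2$. By Markov's inequality, with probability $1-o(1)$ it succeeds for at least half of the $z'$. This gives $N\ge\frac12e^{c\ell d}$ points $x_i$, determined by $h$. For $i\ne j$ they satisfy $|x_i-x_j|\ge\sqrt\rho$ and $|x_i+x_j|\ge2|z|\ge\sqrt\rho$.

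The second derivative of $h$ along a unit-speed great circle has variance $\zeta'(1)+3\zeta''(1)\le C/\rho$. As a function of the point and direction, it is $P^C$-Lipschitz in $L^2$. By Dudley's bound and concentration, its absolute value is everywhere at most $C\sqrt{\ell d/\rho}$, with probability $1-o(1)$. On the cap around each $x_i$, Taylor's formula then gives

$$|h|\le\rho^2\sqrt d+Cr\sqrt{\rho d}+Cr^2\sqrt{\ell d/\rho}\le\delta\sqrt d,\tag{5}$$

provided $C_*$ is large. Condition on such an $h$, and complete each $x_i$ to a frame $\omega_i\in\Omega_z$. The law of $h^\sharp$ is unchanged.

*Step 2: One cap.* By (2) and $1-t^p\le p(1-t)$,

$$\mathbb E(h^\sharp(y)-h^\sharp(y'))^2\le C\rho|y-y'|^2 .$$

By Sudakov–Fernique, the expected oscillation of $h^\sharp$ on a cap is at most $Cr\sqrt{\rho d}$. Its value at the center has variance at most 1. After enlarging $C_*$, the symmetric event that $|h^\sharp|\le\delta\sqrt d$ on the cap has probability at least $1/2$. Shifting it by $7\delta\sqrt d\,\psi$ gives

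$$\mathbb P\big(\Gamma_{h^\sharp}(\omega_i)\le-6\delta\sqrt d\big)\ge\tfrac12e^{-C\delta^2r^{-3}d}\ge\tfrac12e^{-C\sqrt\ell\,d}.\tag{6}$$

*Step 3: Many caps.* Let $h'$ have the law of $h^\sharp$ on each cap and be independent across caps. For large $P$, the product of $N$ and the bound in (6) tends to infinity. Hence $\min_i\Gamma_{h'}(\omega_i)\le-6\delta\sqrt d$ with probability $1-o(1)$.

Points in different caps satisfy $|y\pm y'|\ge\sqrt\rho/2$, and so $|y\cdot y'|\le1-\rho/8$. Their covariance under $h^\sharp$ is at most $(1-\rho/8)^P\le\rho^4$ in absolute value. Both fields have variance at most $C\rho^3$, so $h'$ satisfies the increment condition across caps as well. Lemma 5 and concentration give $\min_i\Gamma_{h^\sharp}(\omega_i)\le-5\delta\sqrt d$ with probability $1-o(1)$.

Together with (5), this shows $\Gamma_F(\Omega_z)\le-4\delta\sqrt d$ with probability $1-o(1)$. Concentration gives the bound on the mean. ∎

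## V. Performance Analysis

### A. Finite Width

**Lemma 6 (Uniform Kernel Approximation).** Let $\alpha$ be large and $n\ge\alpha d$. With probability at least $1-Ce^{-d}$, all $\|G_l\|\le3\sqrt n$, the map $\Phi_L$ is $C$-Lipschitz, and

$$\sup_{x,y\in\mathbb S}|\Phi_L(x)\cdot\Phi_L(y)-\xi(x\cdot y)|\le C\alpha^{-1/3}.$$

*Proof.* The norm bounds fail with probability at most $Ce^{-cn}$, and they imply the Lipschitz bound. Fix $x,y$ and put $\varepsilon=\alpha^{-1/3}$. Condition on $u=\Phi_{l-1}(x)$ and $u'=\Phi_{l-1}(y)$. The Gram entries at layer $l$ are then averages of $n$ independent subexponential variables, with means

$$|u|^2,\qquad|u'|^2,\qquad|u||u'|\,\kappa\Big(\frac{u\cdot u'}{|u||u'|}\Big).$$

These means are Lipschitz in the previous Gram matrix while its diagonal lies in $[1/2,2]$. Bernstein's inequality and induction bound the final error by $C\varepsilon$, outside probability $Ce^{-c\varepsilon^2n}$. Since $\varepsilon^2n\ge\alpha^{1/3}d$, a union bound over an $\varepsilon$-net of $(3/\varepsilon)^{2d}$ pairs finishes the proof. ∎

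**Theorem 4 (Deep Cycles at Linear Width).** Part 1 of Theorem 1 holds.

*Proof.* Take $P=\lfloor\alpha^{1/7}\rfloor$, so that $C\alpha^{-1/3}\le\rho^4$ for large $\alpha$. Condition on hidden layers satisfying Lemma 6. Then $f$ is a Gaussian field, and Lemma 5 applies to $f$ and $F$. By Theorem 3, for large $d$ the conditional mean of $\Gamma_f(\Omega_z)$ is at most $-3\delta\sqrt d$. By concentration,

$$\mathbb P\big(\Gamma_f(\Omega_z)>-2\delta\sqrt d\big)\le2e^{-c\delta^2d}\qquad(z\in\mathcal Z_1).$$

By Markov's inequality, outside probability $4e^{-c\delta^2d}$ at least half of the compact sets $\Omega_z$ contain a frame of score at most $-2\delta\sqrt d$. The centers of these frames are $\sqrt\rho$-separated, so their caps are disjoint. Their scores remain negative for every $\tilde f$ within $\delta\sqrt d$ of $f$. Lemma 3 gives $\beta_k(D(\tilde f))\ge\frac12e^{c\ell d}$, which is at least $\alpha^{cd}$ after decreasing $c$. ∎

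### B. Worst-Case Complexity

**Proposition 1.** For $n\ge d$ and all weights, $\sum_j\beta_j(D(f))\le(2en/d)^{Ld}$.

*Proof.* Each layer cuts a relatively open convex cell by at most $n$ hyperplanes, producing at most $\sum_{i\le d}2^i\binom ni\le(2en/d)^d$ cells. The open cone $\{f<0\}$ is thus stratified by at most $(2en/d)^{Ld}$ relatively open convex sets. Their number bounds the total dimension of its compactly supported cohomology. By Poincaré duality, it also bounds the sum of its Betti numbers. The cone is homotopy equivalent to $D(f)$. ∎

### C. Robustness Analysis

**Corollary 1 (Weight Perturbations).** Let $\alpha\ge\alpha_0$ and $n=\lceil\alpha d\rceil$. There is $\varepsilon>0$, independent of $d$, such that with probability $1-e^{-\Omega(d)}$ every network with $\|\tilde G_l-G_l\|\le\varepsilon\|G_l\|$ and $|\tilde a-a|\le\varepsilon|a|$ has $\beta_k\ge\alpha^{cd}$.

*Proof.* When $\|G_l\|,|a|\le3\sqrt n$, changing one layer at a time gives $\sup_{\mathbb S}|\tilde f-f|\le C\varepsilon\sqrt n$. Choose $\varepsilon$ so that this is at most $\delta\sqrt d$. ∎

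The perturbation may depend on the weights. The corollary therefore covers every training procedure for as long as it stays in this neighborhood.

**Corollary 2 (Bounded Components).** Add independent standard Gaussian biases to the first layer and to the output. If $\alpha$ is large and $n\ge\alpha(d+1)$, then $\{x\in\mathbb R^d:f(x)<0\}$ has at least $\alpha^{cd}$ bounded components with probability $1-e^{-\Omega(d)}$.

*Proof.* Homogenize with a coordinate $x_0$, which identifies $\mathbb R^d$ with the hemisphere $x_0>0$. Let $E_1$ contain the $x_0$-axis, and choose $\mathcal Z_1$ inside $\{z_0\ge|z|/2\}$. Its size is still $e^{c\ell d}$. For large $P$, every cap in Theorem 4 is a compact subset of the open hemisphere. The output bias is a perturbation of size at most $\delta\sqrt d$, outside probability $e^{-\Omega(d)}$. ∎

The proof also allows a smaller output bias, so it covers the shallow model of [4]. At large width ratios, the decline of bounded components observed there for $d\le4$ does not persist in high dimension.

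### D. Trivial Regimes

**Proposition 2.** Let $L=1$. In each of the following cases, $D(f)$ is empty or contractible with probability tending to 1 as $d\to\infty$.

1. The width satisfies $n\le(2-\varepsilon)d$ for a fixed $\varepsilon>0$.
2. The width is arbitrary and the activation is $\max(s,\theta s)$ with $\theta_0\le\theta\le1$, where $\theta_0<1$ is an absolute constant.

*Proof.* Suppose $f$ is nondecreasing along a direction $e$ and $f(-e)<0$. Then normalizing $(1-s)x-se$, for $s\in[0,1]$, contracts $D(f)$. Let $w_j$ be the rows of $G_1$.

For part 1, Wendel's theorem [20] says that the $n$ symmetric vectors $a_jw_j$ lie in an open half-space with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le d-1)\to1$. Take $e$ with all $a_jw_j\cdot e>0$. Then $f$ is nondecreasing along $e$, and $f(-e)<0$ unless $D(f)$ is empty. This argument also proves part 2 for $n\le d$.

For $n>d$, the network is proportional to

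$$(1+\theta)\,\bar w\cdot x+(1-\theta)\sum_ja_j|w_j\cdot x|,\qquad\bar w=\sum_ja_jw_j .$$

With high probability, $|\bar w|\ge\sqrt{nd}/2$ and $\|G_1\|\le3\sqrt n$. Fix $G_1$ and a unit vector $e$. Homogeneous half-spaces have VC dimension $d$, so Dudley's bound gives

$$\mathbb E_a\sup_x\Big|\sum_ja_j\operatorname{sign}(w_j\cdot x)\,w_j\cdot e\Big|\le C\sqrt d\,|G_1e| .$$

Concentration and a $\frac12$-net of directions $e$ show that $\sum_ja_j|w_j\cdot x|$ is $C\sqrt{nd}$-Lipschitz with high probability. For $\theta$ close to 1, $f$ is therefore strictly increasing along $\bar w$. ∎

## VI. Algorithm Design

This section proves Theorem 2 by a Hessian descent in the manner of [5], [6]. Here the equations are the coordinates of one gradient, the function value must stay near zero, and $\gamma d$ coordinates are frozen.

### A. Spectral Weights

Let $\mu_b$ be the law of $s_1^2+bs_2$, where $s_1,s_2$ are free standard semicircular variables. We use the following facts [21]. If $M_1,M_2$ are independent GOE matrices with limiting spectrum $[-2,2]$, then $\|M_i\|\le3$ with probability $1-o(1)$, and the spectral moments of $M_1^2+bM_2$ converge in probability to those of $\mu_b$. The $R$-transform of $\mu_b$ is $(1-z)^{-1}+b^2z$.

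**Lemma 7 (Test Polynomials).** There is a finite family of polynomials, depending only on $\varepsilon_0$ and $b_0$, such that for each $b\in[0,b_0]$ some member $\varphi$ satisfies

$$\int\varphi^2\,d\mu_b>1,\qquad\int\big(s+\Lambda(b)-\varepsilon_0/2\big)\varphi(s)^2\,d\mu_b(s)<-1 .$$

*Proof.* For real $z<\min\operatorname{supp}\mu_b$, put $g(z)=\int(s-z)^{-1}d\mu_b(s)>0$. The $R$-transform gives

$$z=-\frac1{g(1+g)}-b^2g$$

for very negative $z$, and hence for all such $z$ by analytic continuation. Every such $z$ is thus at most $-\Lambda(b)$, so $\min\operatorname{supp}\mu_b\le-\Lambda(b)$. Approximate a narrow bump at this edge by a polynomial, and multiply it by a large constant. Both inequalities are open conditions in $b$, so compactness gives a finite family. ∎

### B. Direction Selection

Put $H=h/\sqrt d$ and define

$$A(m)=H(m),\qquad B(m)=m\cdot\nabla H(m),\qquad V(m)=|\nabla H(m)|^2 .$$

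A Gaussian tensor of fixed order has injective norm $O(\sqrt d)$ with probability $1-o(1)$, by a net argument. Hence there is an event $\mathcal B$ of probability $1-o(1)$ on which all derivatives of $H$ of order at most four have operator norm at most $C_P$ in the unit ball.

For $t=|m|^2\in[t_0,1]$ and a unit vector $g\perp m$, define the symmetric matrices

$$X=\nabla^2H(m),\quad X'=\nabla^3H(m)[m],\quad Z=\nabla^3H(m)[g],\quad S=\frac{X^2+\sqrt{v(t)}\,Z}{\zeta''(t)} .$$

**Lemma 8 (Admissible Directions).** There is $\gamma>0$, independent of $P$, with the following property. Fix $\varepsilon>0$ and a subspace $E$ of dimension at most $\gamma d$. With probability $1-o(1)$, every pair $(m,g)$ admits a unit vector $u$, orthogonal to $E$, $m$, $\nabla A(m)$, $\nabla B(m)$ and $\nabla V(m)$, such that

$$u^\top Su\le\varepsilon_0/2-\Lambda(b(t)),\qquad|u^\top Xu|\le3\varepsilon,\qquad|u^\top X'u|\le3\varepsilon .$$

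*Proof.* Write $\Pi=\Pi_{E^\perp}$, $\tau=d^{-1}\operatorname{tr}$ and $W=\Pi\varphi(S)^2\Pi$. We first show that, with probability $1-o(1)$, every $(m,g)$ admits a $\varphi$ from Lemma 7 with

$$\tau(W)\ge\tfrac12,\qquad\tau\big(W(S+\Lambda(b)-\varepsilon_0/2)\big)\le-\tfrac12,\qquad|\tau(WX)|,\ |\tau(WX')|\le\varepsilon.\tag{7}$$

*Step 1: A fixed pair.* Let $\hat X,\hat X',\hat Z$ be the compressions of $X,X',Z$ to $\{m,g\}^\perp$. On $\mathcal B$, using the compressions changes the traces in (7) by $O_P(1/d)$.

Differentiating the covariance shows that $\hat X$ and $\hat Z$ are GOE matrices with off-diagonal variances $\zeta''(t)/d$ and $\zeta'''(t)/d$. Reflection in $g^\perp$ preserves the law of $H$, fixes $(\hat X,\hat X')$ and negates $\hat Z$. Thus $\hat Z$ is uncorrelated with, and so independent of, $(\hat X,\hat X')$.

The compressed version of $S$ therefore has spectral moments converging to those of $\mu_{b(t)}$, and norm at most $9+3b_0$ with probability $1-o(1)$. This is uniform in $(m,g)$. Deleting the factors $\Pi$ then changes the first two traces by at most $C\gamma$, where $C$ does not depend on $P$. Choose $\gamma$ with $C\gamma\le1/4$. By Lemma 7, with probability $1-o(1)$ the first trace is at least $2/3$ and the second is at most $-2/3$.

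The last two compressed traces have symmetric distributions. Indeed, negating $(\hat X,\hat X')$ preserves the joint law and leaves $\hat X^2$ and $\hat Z$ unchanged.

*Step 2: All pairs.* The map from the tensors to $(X,X',Z)$ is $O_P(d^{-1/2})$-Lipschitz in Frobenius norm. On matrices of bounded operator norm, the normalized trace of a fixed polynomial is $O_P(d^{-1/2})$-Lipschitz. Each trace in (7) is therefore $O_P(1/d)$-Lipschitz on $\mathcal B$. Extend it to all tensors with the same constant.

By concentration and Step 1, on $\mathcal B$ a fixed pair satisfies (7) with the stronger bounds $0.6$, $-0.6$ and $\varepsilon/2$, outside probability $e^{-c_{P,\varepsilon}d^2}$. For each $\varphi$, the traces are uniformly continuous in $(m,g)$ on $\mathcal B$, with a modulus independent of $d$. A union bound over a net of size $e^{C_{P,\varepsilon}d}$ proves (7) for all pairs.

*Step 3: The direction.* Draw $y\sim N(0,W/d)$, so that $y\perp E$. For any matrix $Q$ of bounded norm, $y^\top Qy$ has mean $\tau(WQ)$ and variance $O_P(1/d)$. The projection of $y$ onto the span of $\Pi m,\Pi\nabla A,\Pi\nabla B,\Pi\nabla V$ has expected squared norm $O_P(1/d)$. Remove this projection and normalize. For large $d$, (7) and Chebyshev's inequality show that the resulting vector has all the required properties with positive probability. ∎

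### C. Integrated Descent Procedure

**Algorithm 1 (Descent with Frozen Coordinates).**

*Input:* $m_0\in E$ and a fine partition $t_0<t_1<\dots<t_J=1$ containing the breakpoint of $v$.

For $i=0,\dots,J-1$:

1. Let $g$ be the direction of the component of $\nabla H(m_i)$ orthogonal to $m_i$. If that component vanishes, take any unit $g\perp m_i$.
2. Choose $u_i$ by Lemma 8 for the pair $(m_i,g)$.
3. Set $m_{i+1}=m_i+\sqrt{\Delta_i}\,u_i$, where $\Delta_i=t_{i+1}-t_i$.

*Output:* $x=m_J$.

*Proof of Theorem 2.* We choose $\varepsilon$ small in terms of $P$, then the mesh small, and then let $d\to\infty$. At the fixed point $m_0$, both $A$ and $B$ tend to zero in probability, and $V$ tends to $\zeta'(t_0)<v(t_0)$. We may therefore assume $|A(m_0)|,|B(m_0)|\le\varepsilon$ and $V(m_0)\le v(t_0)$, along with $\mathcal B$ and the event of Lemma 8.

Orthogonality gives $|m_i|^2=t_i$ and $\Pi_Em_i=m_0$. The first-order changes of $A$, $B$ and $V$ vanish at each step. Their Hessians are

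$$\nabla^2A=X,\qquad\nabla^2B=2X+X',\qquad\tfrac12\nabla^2V=X^2+\nabla^3H[\nabla H].$$

Thus $A$ and $B$ change by at most $5\varepsilon\Delta_i+O_P(\Delta_i^{3/2})$ per step. For a fine partition, $|A|,|B|\le7\varepsilon$ along the whole path.

We prove $V(m_i)\le v(t_i)$ by induction. In one step, $V-v$ changes by at most $C_P'\Delta_i$. If $V(m_i)\le v(t_i)-C'_P\Delta_i$, there is nothing more to show. Otherwise $V(m_i)=v(t_i)-O_P(\Delta_i)$. The radial component of the gradient is $B(m_i)/\sqrt{t_i}=O(\varepsilon)$, and $v$ is bounded away from zero, so

$$\nabla H(m_i)=\sqrt{v(t_i)}\,g+O_P(\varepsilon+\Delta_i).$$

Lemma 8 now gives

$$V(m_{i+1})-V(m_i)\le\Delta_i\Big[\big(\varepsilon_0/2-\Lambda(b(t_i))\big)\zeta''(t_i)+O_P(\varepsilon+\sqrt{\Delta_i})\Big].$$

By (4), the right side is at most $v(t_{i+1})-v(t_i)$ when $\varepsilon$ and the mesh are small. This closes the induction.

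The output satisfies $x\in\mathbb S$, $\Pi_Ex=m_0$ and $|\nabla h(x)|^2\le v(1)d\le C\rho d$. Taking $7\varepsilon\le\rho^2$ gives $|h(x)|\le\rho^2\sqrt d$. ∎

## VII. Conclusion and Future Work

Once its width is a sufficiently large multiple of the input dimension, a typical Gaussian ReLU network of any fixed depth has exponentially many components and holes. On the logarithmic scale, their number is within a constant factor of the largest that the architecture allows. They persist under output perturbations of order $\sqrt d$.

Three questions remain open. (1) **Sharp constants:** for one hidden layer we place the onset between $2d$ and $\alpha_0d$, but we determine neither its location nor the exact growth exponent. (2) **Other regimes:** the proof does not cover degrees or depths that grow with $d$, or nonzero biases in later hidden layers. (3) **Feature learning:** Corollary 1 shows that training must change some layer by a constant fraction of its norm to remove this topology, and it is not known when gradient descent removes it.

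## Appendix: Proof of the Score Comparison

We prove Lemma 5 by the interpolation argument of [8], [9].

*Step 1: Discretization.* Take a $\rho^2$-net of $\Omega$, and a $\rho^2$-net of $K^\pm$ for each frame in it. Each net has at most $N=e^{C\ell d}$ points. Frames at distance at most $\rho^2$ have sets $K^\pm$ at Hausdorff distance at most $C\rho^2$. Dudley's bound gives

$$\mathbb E\sup_{|x-y|\le C\rho^2}|g(x)-g(y)|\le C\rho^2\sqrt{\ell d},$$

and likewise for $g'$. Up to this expected error, $\Gamma_g(\Omega)$ equals $\min_i\max_j\mathsf Z_{ij}$, where each $\mathsf Z_{ij}$ is a value of $g$ or of $-g$. Let $\mathsf Z'$ be the corresponding array for $g'$.

*Step 2: Smoothing.* For $s>0$, set

$$\Psi(\mathsf Z)=-\frac1s\log\sum_i\Big(\sum_je^{s\mathsf Z_{ij}}\Big)^{-1}.$$

This differs from the min-max by at most $Cs^{-1}\log N$. It is a soft minimum of soft maxima. Each of these operations has a probability vector as its gradient, and the absolute entries of its Hessian sum to at most $2s$. By the chain rule, the absolute entries of $\nabla^2\Psi$ sum to at most $4s$.

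*Step 3: Interpolation.* Take $\mathsf Z$ and $\mathsf Z'$ independent. Gaussian integration by parts along $\sqrt t\,\mathsf Z+\sqrt{1-t}\,\mathsf Z'$ gives

$$|\mathbb E\Psi(\mathsf Z)-\mathbb E\Psi(\mathsf Z')|\le2s\rho^4 .$$

The choice $s=\rho^{-2}\sqrt{\log N}$ makes the total error at most $C\rho^2\sqrt{\ell d}$. ∎
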